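# Reinforcement Learning in Metric Spaces at Arbitrarily Small Time Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for episodic reinforcement learning in metric spaces grow polynomially with the number of steps $H$, so they become vacuous when a system is controlled at high frequency. We study what can be guaranteed uniformly in $H$. For controlled diffusions with unknown Lipschitz coefficients, including degenerate and action-dependent noise, the minimax regret over $K$ episodes is $\tilde\Theta(K^{(d+1)/(d+2)})$ for every $H\ge2$. Here $d=d_S+d_A$ is the sum of the state and action dimensions. The answer changes when smoothness is assumed only for the optimal value and advantage functions. In any metric space where trajectories make $O(\rho^{-p})$ moves of size $\rho$, a form of $Q$-learning has regret $\tilde O(K^{1-1/D})$ with $D=(1+p)d_S+d_A+3p+2$. No algorithm can improve the coefficient $1+p$, even with two actions. Thus trajectories as rough as Brownian motion triple the state dimension, and unrestricted trajectories force $D\ge d_S^2/2$. The two kinds of assumption give the same exponent at every fixed horizon, but separate polynomially in the continuous-time limit.

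## 1 Introduction

Many control problems with continuous states also evolve in continuous time. A learning agent treats them as Markov decision processes (MDPs) by cutting each episode into $H$ steps. The number $H$ describes the controller's clock, and increasing it leaves the underlying task essentially unchanged.

Existing guarantees in metric spaces nevertheless deteriorate with $H$. Sinclair, Banerjee and Yu [1] showed that $Q$-learning with discretization has regret $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ when the optimal $Q$-function is Lipschitz. The exponent of $K$ is that of contextual bandits, and no regularity of the transitions is needed. But with the total reward normalized to one, the bound exceeds the trivial bound $K$ as soon as $H\ge K^{2/(3d+6)}$.

The difficulty is that the effect of a single action shrinks like $1/H$, while the error from merging nearby states is paid at every step. This leads to the question we study:

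*Which guarantees for learning in metric spaces survive as the time step tends to zero, and is smoothness of the optimal values still enough?*

### 1.1 Our Contributions

We write regret as $K^{1-1/D}$, so that average regret $\epsilon$ takes about $\epsilon^{-D}$ episodes. The table gives our bounds on the best $D$ attainable uniformly in $H$.

| Assumption | Upper bound on $D$ | Lower bound on $D$ |
|---|---|---|
| Diffusion with Lipschitz coefficients | $d_S+d_A+2$ | $d_S+d_A+2$ |
| Lipschitz values, paths of roughness $p\le d_S$ | $(1+p)d_S+d_A+3p+2$ | $(1+p)d_S-p(p+2)$ |
| Lipschitz values, unrestricted paths | open | $d_S^2/2$ |

The first row shows that the time step costs nothing for diffusions. The bound has no dependence on $H$, even in logarithms. It requires no ellipticity, no differentiability of the value function and no continuity of the optimal policy.

The other rows follow the model-free viewpoint of [1]. We assume that $V^\star$ and the advantage per unit time are Lipschitz, and allow the transitions to be discontinuous. The roughness $p$ equals $1$ for motion at bounded speed and $2$ for diffusions. Learning uniformly in $H$ remains possible in any metric space of finite covering dimension. However, the state dimension is multiplied by exactly $1+p$. The two lower bounds in these rows use only two actions and apply to all algorithms.

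### 1.2 Related Work

**Model-free.** Regret bounds under a Lipschitz $Q^\star$ appear in [1, 2], building on the tabular analysis of [3]. They were refined to the zooming dimension in [4, 5]. All are polynomial in $H$. The collapse of $Q$-learning at small time steps, and the use of a rescaled advantage as a remedy, go back to Baird [6] and were developed in [7, 8]. Holding an action until the state leaves a ball, as our second algorithm does, was proposed for policy gradient methods in [9].

**Model-based.** Algorithms for Lipschitz transitions [5, 10, 11] also have bounds that grow with $H$. If distances can expand by a constant factor per step, exponential dependence is necessary [12]. Horizon-free bounds are known for finite MDPs [13, 14], but they do not control discretization error. Sun et al. [15] separate model-based from model-free learning by restricting what the learner observes. Our lower bounds place no such restriction.

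**Continuous time.** Regret guarantees are available for linear-quadratic systems [16], and for classes of dynamics with small information gain or eluder dimension [17, 18, 19]. Closest to our setting, Jin, Xu and Yang [20] estimate drift and volatility on an adaptive partition with a fixed time grid. Guo et al. [21] study decisions made at Poisson times of a given rate. We know of no earlier minimax rate for Lipschitz coefficients that is uniform in the time step. Our first algorithm uses the extremal aiming idea of Krasovskii and Subbotin [22], in the proximal form of [23].

### 1.3 Outline of the paper

Section 2 gives the model and assumptions. Section 3 describes the algorithms, and Section 4 states the results. Section 5 explains the proofs, and Section 6 discusses an extension and the limitations. Complete proofs are in the appendices.

## 2 Preliminaries

An episode has unit duration and consists of $H$ steps of length $\tau=1/H$. At step $h$ the agent observes a state $x_h\in\mathcal S_h\subseteq\mathcal S$ and chooses $a_h\in\mathcal A$. The reward $R_h$ and the next state are drawn from a law depending on $(h,x_h,a_h)$. Rewards are nonnegative and sum to at most one along every trajectory. The agent plays $K\ge2$ episodes from arbitrary initial states and may use its entire history. We assume the usual measurability conditions and the existence of optimal actions.

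### 2.1 Bellman Equations

The optimal values satisfy $V^\star_{H+1}=0$ and
$$Q_h^\star(x,a)=\mathbb E[R_h+V^\star_{h+1}(x_{h+1})\mid x_h=x,a_h=a],\qquad V_h^\star(x)=\max_aQ_h^\star(x,a).$$
The *gap rate* is the loss per unit time from playing $a$:
$$g_h(x,a)=\big(V_h^\star(x)-Q_h^\star(x,a)\big)/\tau .$$
Under every policy,
$$V_h^\star(x_h)+\sum_{l<h}\big(R_l+\tau g_l(x_l,a_l)\big)\quad\text{is a martingale in }h. \tag{1}$$
The expected regret is therefore
$$R(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(x_1^k)-\sum_hR_h^k\Big)=\mathbb E\sum_{k,h}\tau g_h(x_h^k,a_h^k).$$

### 2.2 Packing and Covering

For a metric space $(X,\mathcal D)$ of diameter at most one, let $N_\rho(X)$ be the least number of Borel sets of diameter at most $\rho$ that partition $X$. We say that $X$ has dimension $d_X$ if $N_\rho(X)\le c\rho^{-d_X}$ for all $\rho\in(0,1]$, where $c\ge1$ is a fixed constant.

Throughout, $\mathcal A$ has diameter at most one and dimension $d_A$. The set $\mathcal A_\epsilon$ contains one point from each part of a minimal partition at scale $\epsilon$.

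### 2.3 Assumptions

A Lipschitz $Q^\star$ alone gives no guarantee uniform in $H$. Take one state, $\mathcal A=[0,1]^2$, and reward $(\tau-\|a-\theta\|_\infty)_+$ at each step. Then $Q^\star$ is $1$-Lipschitz and the optimal return is $1$, but locating $\theta$ takes order $H$ episodes. Smoothness must be imposed on rates per unit time. We consider two ways of doing so, with a constant $L\ge1$.

**Assumption 1 (Lipschitz coefficients).** We have $\mathcal S=\mathbb R^{d_S}$, initial states lie in $[0,1]^{d_S}$, and
$$x_{h+1}=x_h+\tau b(x_h,a_h)+\sqrt\tau\,\sigma(x_h,a_h)\xi_h,\qquad R_h=\tau r(x_h,a_h),$$
with independent $\xi_h\sim\mathcal N(0,I_{d_S})$. The unknown functions satisfy $|b|\le L$, $\|\sigma\|_F\le L$ and $0\le r\le1$. Each is $L$-Lipschitz for $|x-x'|+\mathcal D(a,a')$.

The matrix $\sigma$ may be singular. In particular, Lipschitz dependence on time is covered by adding a clock coordinate.

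**Assumption 2 (Lipschitz values).** The space $\mathcal S$ is a metric space of diameter at most one and dimension $d_S$. For all $h,h'\le H$, $x\in\mathcal S_h$, $x'\in\mathcal S_{h'}$ and $a,a'\in\mathcal A$,
$$|V_h^\star(x)-V_{h'}^\star(x')|\le L\mathcal D(x,x'),\qquad |g_h(x,a)-g_{h'}(x',a')|\le L\big(\mathcal D(x,x')+\mathcal D(a,a')\big).$$

Here too the clock may be part of the state. In the continuous-time limit, $-g$ is the $q$-function of [8]. We pair Assumption 2 with a bound on how much trajectories move. Starting at step $h_0$, define the successive *$\rho$-exits* by letting $h_{i+1}$ be the first step $h\in(h_i,H]$ with $\mathcal D(x_h,x_{h_i})>\rho$.

**Assumption 3 (Roughness $p$).** For every $\rho\in(0,1]$, every starting step and state, and every history-dependent policy, the expected number of $\rho$-exits is at most $c\rho^{-p}$.

Motion at bounded speed has $p=1$. Diffusions with bounded measurable coefficients have $p=2$, because their squared displacements between exits have bounded expected sum.

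Algorithms know the constants in the assumptions. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log K$ and constants depending on $L,c,p,d_S,d_A$. **They never hide dependence on $H$.**

## 3 Algorithms

### 3.1 Optimistic Aiming

Under Assumption 1, let $d=d_S+d_A$, $\epsilon=K^{-1/(d+2)}$ and $\iota=C_0\log K$. The constants $C_0$ and $\Lambda$ and the bounded sequence $\lambda_h\ge1$ are specified in Appendix A.

Partition $\mathbb R^{d_S}$ into cubes of diameter $\epsilon$. A *cell* $B$ is a cube together with an action in $\mathcal A_\epsilon$. Each episode proceeds as follows.

1. **Estimate.** Let $T_B=\lfloor\tau\cdot\#\{\text{past visits to }B\}\rfloor$ and $w_B=\epsilon+\sqrt{\iota/\max(1,T_B)}$. If $T_B\ge\iota$, use the increments $\Delta_i$ and rewards $R_i$ from the first $HT_B$ visits to set
$$\hat b_B=\frac1{T_B}\sum_i\Delta_i,\qquad \hat r_B=\frac1{T_B}\sum_iR_i,\qquad \hat\Sigma_B=\frac1{T_B}\sum_i(\Delta_i-\tau\hat b_B)(\Delta_i-\tau\hat b_B)^\top .$$
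Otherwise set all three to zero.

2. **Extend.** For $y\in\mathbb R^{d_S}$ and $a\in\mathcal A_\epsilon$, let $w(y,a)=\min_B\{w_B+\operatorname{dist}(y,B)\}$, over cells with action $a$. Using a minimizing cell, set $\hat r(y,a)=\hat r_B$ and $\hat\Delta(y,a)\sim\mathcal N(\tau\hat b_B,\tau\hat\Sigma_B)$.

3. **Plan.** Starting from $\hat V_{H+1}=0$, compute
$$\hat V_h(y)=\max_{a\in\mathcal A_\epsilon}\Big\{\tau\hat r(y,a)+\tau\Lambda\frac{w(y,a)^2}{\epsilon}+\mathbb E\hat V_{h+1}\big(y+\hat\Delta(y,a)\big)\Big\}. \tag{2}$$

4. **Aim.** At step $h$ in state $x$, choose $y$ attaining, to within $\tau\epsilon$, the supremum
$$W_h(x)=\sup_y\Big\{\hat V_h(y)-\lambda_h\frac{|x-y|^2}{\epsilon}\Big\}. \tag{3}$$
Play an action that maximizes (2) at $y$.

The agent thus plays the action planned for a favourable nearby state. Since $\hat V_h$ is bounded, $y$ can be chosen piecewise constant in $x$, so the policy is measurable.

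### 3.2 Exit-Time $Q$-Learning

Under Assumptions 2 and 3, fix $\epsilon\in(0,1]$ and set
$$M=\lceil2c\epsilon^{-p}\rceil\lceil\log_2K\rceil,\qquad\delta=\epsilon/M,\qquad N=N_\delta(\mathcal S)N_\epsilon(\mathcal A),\qquad\iota=\log(M^2NK^2).$$
Partition $\mathcal S$ into $N_\delta(\mathcal S)$ cells of diameter at most $\delta$, and let $B(x)$ be the cell of $x$. For each $i\le M$ keep a table $\mathbf Q_i(B,a)$ over cells and $a\in\mathcal A_\epsilon$, initialized to $1$.

Put $\mathbf V_i(x)=\min\{1,\max_a\mathbf Q_i(B(x),a)\}$ and $\mathbf V_{M+1}=1$. All values are $0$ once the episode has ended. We use the learning rate of [3] and a bonus:
$$\alpha_t=\frac{M+1}{M+t},\qquad\beta_t=L\delta+(L+2)\sqrt{2\iota\alpha_t}.$$

An episode is played in *phases* $i=1,\dots,M$.

1. **Select.** At the phase's initial state $X$, choose $a$ maximizing $\mathbf Q_i(B(X),a)$.
2. **Hold.** Play $a$ until the state is more than $\epsilon$ from $X$ or the episode ends. Record the total reward $R$, the elapsed time $T\in(0,1]$ and the final state $X'$.
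3. **Update.** If this is the $t$-th use of $(i,B(X),a)$, set
$$\mathbf Q_i(B(X),a)\leftarrow(1-\alpha_t)\mathbf Q_i(B(X),a)+\alpha_t\big(R+3L\epsilon T+\mathbf V_{i+1}(X')+\beta_t\big).$$

If the episode outlasts $M$ phases, the agent finishes it arbitrarily. The tables have $MN$ entries, regardless of $H$.

## 4 Performance Guarantees

### 4.1 Worst-Case Regret Guarantees

**Theorem 4.1.** Under Assumption 1, for every $H$, Optimistic Aiming has regret
$$R(K)=\tilde O\big(K^{(d+1)/(d+2)}\big).$$

**Theorem 4.2.** Under Assumptions 2 and 3, let $D_+=(1+p)d_S+d_A+3p+2$. For every $H$, Exit-Time $Q$-Learning with $\epsilon=K^{-1/D_+}$ has regret
$$R(K)=\tilde O\big(K^{1-1/D_+}\big).$$

For a fixed horizon, a Lipschitz $Q^\star$ satisfies Assumptions 2 and 3 on $H$ disjoint copies of $\mathcal S$, with $p=0$ and constants depending on $H$. Theorem 4.2 then recovers the exponent of [1].

### 4.2 Metric-Specific Regret Guarantees

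**Theorem 4.3.** Under Assumptions 2 and 3, for every $\epsilon\in(0,1]$, Exit-Time $Q$-Learning satisfies
$$R(K)\le C_L\Big(\epsilon K+\sqrt{M^3\,N_{\epsilon/M}(\mathcal S)\,N_\epsilon(\mathcal A)\,K\iota}\Big),$$
where $C_L$ depends only on $L$.

Theorem 4.2 follows because $M^3N=\tilde O(\epsilon^{-(D_+-2)})$. Actions are resolved at scale $\epsilon$, while states are resolved at the finer scale $\epsilon/M\approx\epsilon^{1+p}$.

### 4.3 Lower Bounds

Theorem 4.1 is optimal at every time step.

**Theorem 4.4.** Let $d_S,d_A\ge1$ be integers and $\mathcal A=[0,1]^{d_A}$ with the $\ell_\infty$ metric. For all sufficiently large $K$, every $H\ge2$ and every algorithm, some instance satisfying Assumption 1 with $L=1$ has
$$R(K)=\Omega\big(K^{(d+1)/(d+2)}\big).$$
This holds even if $r$ and $\sigma$ are known.

The finer state resolution in Theorem 4.3 is also necessary.

**Theorem 4.5.** Let $d_S\ge2$ be an integer and $0<p\le d_S$. Let $\mathcal S=[0,1]^{d_S}$ with the $\ell_\infty$ metric, and let $\mathcal A$ consist of two points at distance one. For all sufficiently large $K$, every $H\ge K$ and every algorithm, some instance satisfying Assumptions 2 and 3 with $L=1$ and $c=2^{d_S}$ has
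$$R(K)=\tilde\Omega\big(K^{1-1/D_-}\big),\qquad D_-=(1+p)d_S-\frac{p(p+2)d_S}{d_S+p}.$$

With two actions, the best exponent uniform in $H$ is therefore $(1+p)d_S+O(1+p^2)$. For $p=2$, the lower bound exceeds the bandit exponent $d_S+2$ whenever $d_S\ge4$. Taking $p=d_S$ gives $D_-=d_S^2/2$, which is in particular a lower bound under Assumption 2 alone.

## 5 Proof Sketch

**Lipschitz coefficients.** After time $T$ in a cell, the drift is known to accuracy $w\approx\epsilon+T^{-1/2}$, whatever the step size. The noise law is known to the same accuracy in Wasserstein distance, even when it is degenerate.

The usual analysis would apply the model error to $\hat V$. For an error in the covariance, this requires second derivatives that $\hat V$ need not have. We instead couple the true step from $x$ with the model step from $y$. Their mean squared distance grows by $O(\tau(|x-y|^2+w^2))$. The penalty in (3) absorbs the first term. The remaining loss is $O(w^2/\epsilon)$ per unit time, which sums to $\tilde O(\epsilon K+\epsilon^{-d-1})$.

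**Lipschitz values.** An optimal action has gap rate $O(\epsilon)$ throughout an $\epsilon$-ball. Reconsidering it only at exits therefore costs $O(\epsilon)$ per episode. The number of exits $M$ replaces the horizon. State aggregation costs $O(\delta)$ at each exit, which explains the choice $\delta=\epsilon/M$.

**The lower bound for values.** A trajectory passes $M$ stations. At each it guesses a secret among $M$ possibilities, and a correct guess is worth $\delta$. The optimal return is $M\delta$, while an uninformed agent makes only a few correct guesses.

Those few successes are stored in the state instead of being paid. They can be redeemed only by opening a final combination lock. Their total value is $\tilde O(\delta)$, so a Lipschitz $V^\star$ permits them to be stored in displacements of size $\tilde O(\delta)$. Each episode uses fresh locations with an independent random encoding, which acts as a one-time pad. The agent sees every state exactly, yet learns nothing until the locations at scale $\delta$ are exhausted. Meanwhile it loses $M\delta$ per episode.

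## 6 Discussion and Extensions

At high frequency, Theorem 4.1 does not need Gaussian noise.

**Proposition 6.1.** In Assumption 1, replace $\sigma(x,a)\xi$ by $F(x,a,\xi)$, where the $\xi_h$ are i.i.d. with an unknown law. Suppose $\mathbb EF(x,a,\xi)=0$, $|F|\le L$, and $F(\cdot,\cdot,\xi)$ is $L$-Lipschitz for every $\xi$. Modify Optimistic Aiming to draw $\hat\Delta$ uniformly from the cell's first $HT_B$ increments when $T_B\ge\iota$. Then Theorem 4.1 holds for every $H\ge K$.

The results have four limitations.

- Theorem 4.1 is statistical. We treat the planning steps (2) and (3) as oracles.
- Theorems 4.2 and 4.5 determine the coefficient of $d_S$, but leave an additive gap in the exponent.
- The instances in Theorem 4.5 are jump processes. We do not know whether the same bound holds for processes with continuous paths.
- Without Assumption 3, we do not know whether any finite exponent is attainable in general.

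The two model classes are also not nested, since Lipschitz coefficients need not give a Lipschitz gap rate.

## 7 Conclusion

At a fixed horizon, smooth dynamics and smooth optimal values both lead to the contextual bandit exponent. As the time step vanishes, diffusions with Lipschitz coefficients keep that exponent. Smooth values still permit learning when paths have bounded roughness, but they multiply the state dimension by $1+p$. The exact exponent under Assumptions 2 and 3 remains open.

## Appendix A: Proof of Theorem 4.1

Write $n=d_S$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Constants $C$ do not depend on $K$ or $H$. Applying two matrices to the same standard Gaussian vector shows that
$$\mathcal W_2\big(\mathcal N(0,YY^\top),\mathcal N(0,ZZ^\top)\big)\le\|Y-Z\|_F. \tag{4}$$

### A.1 Required Lemmas

**Lemma A.1.** If $C_0$ is large enough, the following hold with probability at least $1-2K^{-3}$.

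(i) All visited cells belong to a fixed family of $\tilde O(\epsilon^{-d})$ cells.

(ii) At the start of every episode, for every cell $B$ and every $(x,a)$ in its closure,
$$|\hat b_B-b(x,a)|+|\hat r_B-r(x,a)|+\mathcal W_2\big(\mathcal N(0,\hat\Sigma_B),\mathcal N(0,\sigma\sigma^\top(x,a))\big)\le C_1w_B,$$
where $C_1$ depends only on $n$ and $L$.

*Proof.* The drift moves the state by at most $L$ per episode. Each coordinate of the accumulated noise is a sub-Gaussian martingale with total variance proxy at most $L^2$. By the maximal inequality, with probability at least $1-K^{-3}$ all trajectories stay within distance $C\sqrt{\log K}$ of the origin. This gives (i).

If $T_B<\iota$, then $w_B\ge1$ and (ii) follows from boundedness. Otherwise fix a cell in the family from (i) and an integer $T\in[\iota,K]$, and let $m=HT$. Write $b_i,\sigma_i,\xi_i$ for the coefficients and noise at its first $m$ visits. Each visit is determined before its noise is drawn, so the $\xi_i$ are i.i.d. If there are fewer than $m$ visits, complete the sequence with fresh samples at a fixed point of the cell.

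Let $\Xi$ have columns $\xi_i/\sqrt m$. Martingale concentration and entrywise Bernstein inequalities give, with probability at least $1-Ce^{-\iota}$,
$$\Big|\frac1T\sum_i\sqrt\tau\sigma_i\xi_i\Big|\le C\sqrt{\iota/T},\qquad\|\Xi\Xi^\top-I\|_{\rm op}\le C\sqrt{\iota/T}.$$
For large $C_0$, a union bound over the cells and $T$ has failure probability at most $K^{-3}$. The drift and reward estimates now follow from Lipschitz continuity within the cell.

Put $\sigma=\sigma(x,a)$. Then $\hat\Sigma_B=(\sigma\Xi+E)(\sigma\Xi+E)^\top$, where $E$ has columns
$$\big((\sigma_i-\sigma)\xi_i+\sqrt\tau(b_i-\hat b_B)\big)/\sqrt m .$$
Hence $\|E\|_F\le L\epsilon\|\Xi\|_F+\max_i|b_i-\hat b_B|\le Cw_B$. By two applications of (4), the Wasserstein distance in (ii) is at most
$$\|E\|_F+\big\|\sigma\big((\Xi\Xi^\top)^{1/2}-I\big)\big\|_F\le Cw_B.\qquad\square$$

For the next three lemmas, fix an episode at whose start (ii) holds. Let $\Delta$ denote the true increment at $(x,a)$.

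**Lemma A.2.** There is a constant $\kappa$ with the following property. Let $x,y\in\mathbb R^n$, $a\in\mathcal A$ and $a'\in\mathcal A_\epsilon$ with $\mathcal D(a,a')\le\epsilon$. Put $u=x-y$ and $w=w(y,a')$. Then $\Delta$ and $\hat\Delta=\hat\Delta(y,a')$ can be coupled so that
$$\mathbb E|u+\Delta-\hat\Delta|^2\le|u|^2+\kappa\tau(|u|^2+w^2).$$
Moreover, $|r(x,a)-\hat r(y,a')|\le\kappa(|u|^2+w^2)/\epsilon$.

*Proof.* Apply (ii) at the point nearest to $y$ in the closure of the cell defining $w(y,a')$. Then use Lipschitz continuity and (4) to move to $(x,a)$. The errors in drift, reward and noise law are each at most $\eta=C_2(|u|+w)$, for a constant $C_2\ge1$.

An optimal coupling of the centered noises gives
$$\mathbb E|u+\Delta-\hat\Delta|^2\le(|u|+\tau\eta)^2+\tau\eta^2\le|u|^2+4\tau\eta^2.$$
Since $w\ge\epsilon$, we also have $\eta\le C_2(|u|+w)^2/\epsilon$. Both claims hold with $\kappa=8C_2^2$. $\square$

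We now fix the remaining parameters:
$$\Lambda=\kappa e^\kappa,\qquad\lambda_{H+1}=1,\qquad\lambda_h=\lambda_{h+1}+\tau\big(2\Lambda+3\kappa(1+\lambda_{h+1})\big).$$
Because $H\tau=1$, the $\lambda_h$ are bounded independently of $H$.

**Lemma A.3 (Optimism).** For every $x$, $W_1(x)\ge V_1^\star(x)$.

*Proof.* Let $\mu_{H+1}=0$ and $\mu_h=\mu_{h+1}+\kappa\tau(1+\mu_{h+1})$, so that $1+\mu_h\le e^\kappa$. We prove by backward induction that
$$V_h^\star(x)\le\hat V_h(y)+\mu_h|x-y|^2/\epsilon\qquad\text{for all }x,y.$$
This is clear at $H+1$. Given $a$, choose $a'\in\mathcal A_\epsilon$ within distance $\epsilon$. The induction hypothesis and Lemma A.2 yield
$$Q_h^\star(x,a)\le\tau\hat r(y,a')+\mathbb E\hat V_{h+1}(y+\hat\Delta)+\frac{\mu_{h+1}|u|^2+\kappa\tau(1+\mu_{h+1})(|u|^2+w^2)}\epsilon.$$
The fraction is at most $(\mu_h|u|^2+\tau\Lambda w^2)/\epsilon$, so (2) completes the induction. Taking $y=x$ gives $V_1^\star\le\hat V_1\le W_1$. $\square$

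**Lemma A.4.** Suppose the algorithm plays $a$ at $(h,x)$, and let $B$ be the cell containing $(x,a)$. Then
$$W_h(x)\le\tau r(x,a)+\mathbb EW_{h+1}(x+\Delta)+C\tau w_B^2/\epsilon.$$

*Proof.* Let $y$ be the selected point, $u=x-y$ and $w=w(y,a)$. By (2) and (3),
$$W_h(x)\le\tau\epsilon+\tau\hat r(y,a)+\tau\Lambda w^2/\epsilon+\mathbb E\hat V_{h+1}(y+\hat\Delta)-\lambda_h|u|^2/\epsilon.$$
Equation (3) also gives, pointwise,
$$\hat V_{h+1}(y+\hat\Delta)\le W_{h+1}(x+\Delta)+\lambda_{h+1}|u+\Delta-\hat\Delta|^2/\epsilon.$$
By Lemma A.2, the quantity $W_h(x)-\tau r(x,a)-\mathbb EW_{h+1}(x+\Delta)$ is at most
$$\tau\epsilon+\frac{\tau\Lambda w^2+\kappa\tau(1+\lambda_{h+1})(|u|^2+w^2)-(\lambda_h-\lambda_{h+1})|u|^2}{\epsilon}.$$
The definition of $w$ gives $w\le w_B+|u|$, hence $w^2\le2w_B^2+2|u|^2$. After this substitution, the terms in $|u|^2$ cancel by the choice of $\lambda_h$. Finally, $\epsilon\le w_B^2/\epsilon$. $\square$

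### A.2 Regret Analysis

Whether (ii) holds at the start of an episode is determined by earlier episodes. When it holds, sum Lemma A.4 over $h$, and use $W_{H+1}=0$ and Lemma A.3. Otherwise bound that episode's regret by one.

Let $t_B^k\le1$ be the time spent in $B$ during episode $k$, and put $S_B^k=\sum_{j\le k}t_B^j$. We obtain
$$R(K)\le1+C\epsilon K+\frac{C\iota}\epsilon\,\mathbb E\sum_B\sum_k\frac{t_B^k}{\max(1,\lfloor S_B^{k-1}\rfloor)}.$$
The denominator is at least $(1+S_B^k)/4$, so each inner sum is at most $4\log(1+K)$. On event (i) there are $\tilde O(\epsilon^{-d})$ nonzero inner sums. Off that event the double sum is at most $K$. Therefore
$$R(K)=\tilde O(\epsilon K+\epsilon^{-d-1})=\tilde O\big(K^{(d+1)/(d+2)}\big).\qquad\square$$

### A.3 Proof of Proposition 6.1

Only Lemma A.1 uses Gaussianity. Its bounds on trajectories and drift remain valid by Azuma's inequality, so it suffices to estimate the noise law.

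Fix a point $z_B$ in the cell. After centering and dividing by $\sqrt\tau$, the resampled increments are $F(x_i,a,\xi_i)+\sqrt\tau(b_i-\hat b_B)$. Each is within $Cw_B$ of $F(z_B,\xi_i)$, and the latter variables are i.i.d.

Partition the ball of radius $L$ into $C\epsilon^{-n}$ sets of diameter at most $\epsilon$. Apply Hoeffding's inequality to every union of these sets. With probability at least $1-e^{-\iota}$, the empirical and true laws of $F(z_B,\xi)$ on this partition differ in total variation by at most $C\sqrt{\epsilon^{-n}\iota/(HT)}$. Their squared Wasserstein distance is thus at most
$$\epsilon^2+C\sqrt{\epsilon^{-n}\iota/(HT)}\le C(\epsilon^2+\iota/T),$$
where we used $H\ge K\ge\epsilon^{-n-2}$. Lipschitz continuity of $F$ replaces (4) in the rest of the proof. $\square$

## Appendix B: Proof of Theorem 4.3

We regard a state as carrying its step and abbreviate its optimal value by $V^\star(X)$. For a phase with index $i$, let $G$ be the sum of $\tau g_h(x_h,a_h)$ over its steps. Define
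$$\xi=R+G+V^\star(X')-V^\star(X),\qquad f=(\mathbf V_i-V^\star)(X),\qquad f'=(\mathbf V_{i+1}-V^\star)(X'),$$
using the tables at the start of the episode.

Since $\min_ag_h(x,a)=0$, Assumption 2 gives $0\le g_h\le L$. By (1), $\xi$ has mean zero given the history at the start of the phase, and $|\xi|\le L+2$. The update target without its bonus is
$$Y=V^\star(X)+\xi+f'+3L\epsilon T-G. \tag{5}$$

For each cell $B$ containing a possible state, let $v_B$ be the supremum of $V^\star$ over such states, at all steps. Then $v_B-L\delta\le V^\star\le v_B$ on $B$.

Fix one state in $B$, and choose $a_B\in\mathcal A_\epsilon$ within $\epsilon$ of an optimal action there. Every action of a phase starting in $B$ is taken within $\epsilon+\delta\le2\epsilon$ of that state. Hence
$$G\le3L\epsilon T\quad\text{whenever a phase starts in }B\text{ and uses }a_B. \tag{6}$$

**Lemma B.1 (Optimism).** With probability at least $1-1/(MK)$, we always have $\mathbf Q_i(B,a_B)\ge v_B$. In particular $f,f'\ge0$.

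*Proof.* After $t\ge1$ updates, an entry equals $\sum_{j\le t}\alpha_t^j(Y_j+\beta_j)$, where $\alpha_t^j=\alpha_j\prod_{l=j+1}^t(1-\alpha_l)$. These weights sum to one and increase in $j$. Consequently $\sum_j(\alpha_t^j)^2\le\alpha_t$ and $\sum_j\alpha_t^j\beta_j\ge\beta_t$.

Apply Azuma's inequality to the successive uses of $(i,B,a_B)$, with a union bound over $i$, $B$ and $t$. With probability at least $1-MNKe^{-\iota}=1-1/(MK)$, we always have
$$\sum_j\alpha_t^j\xi_j\ge-(L+2)\sqrt{2\iota\alpha_t}.$$
The claim holds initially. If it has held so far, then all previous $f'$ are nonnegative. By (5) and (6), $Y_j\ge v_B-L\delta+\xi_j$. The definition of $\beta_t$ shows that the updated entry is at least $v_B$. $\square$

**Lemma B.2.** Let $\gamma=1+1/M$. On the event of Lemma B.1, if an entry $(i,B,a)$ is used $m\ge1$ times, then
$$\sum_{j=1}^mf_j\le3+mL\delta+\gamma\sum_{j=1}^m\big(\xi_j+f_j'+3L\epsilon T_j-G_j+\beta_j\big).$$

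*Proof.* Let $q_t$ be the entry after $t$ updates minus $v_B$, and put $Z_t=Y_t+\beta_t-v_B$. The update rule reads
$$(M+t)q_t=(t-1)q_{t-1}+(M+1)Z_t.$$
Summing over $1\le t\le m-1$ gives
$$M\sum_{t=1}^{m-1}q_t+(m-1)q_{m-1}=(M+1)\sum_{t=1}^{m-1}Z_t.$$
The entry was greedy at its last use, so $q_{m-1}\ge0$ by Lemma B.1. Also $Z_m\ge-1$. Therefore $\sum_{t=1}^{m-1}q_t\le2+\gamma\sum_{t=1}^mZ_t$.

We have $f_1\le1$, and greedy selection gives $f_{t+1}\le q_t+L\delta$. Finally, bound $Z_t$ using (5) and $V^\star(X)\le v_B$. $\square$

*Proof of Theorem 4.3.* Let $E_i,\Xi_i,\Gamma_i,\Theta_i$ be the sums of $f,\xi,G,T$ over all phases with index $i$. The corresponding sum of $f'$ is $E_{i+1}$.

At most $\min(N,K)\le\sqrt{NK}$ entries of table $i$ are used. By Cauchy–Schwarz, their bonuses sum to at most $KL\delta+C_L\sqrt{MNK\iota}$. Lemma B.2 gives
$$E_i\le\gamma(E_{i+1}+\Xi_i-\Gamma_i+3L\epsilon\Theta_i)+C_L\big(K\delta+\sqrt{MNK\iota}\big).$$

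Let $U$ be the number of episodes that outlast $M$ phases. Multiply by $\gamma^{i-1}$ and sum over $i\le M$. Using $E_1\ge0$, $E_{M+1}\le U$, $\sum_i\Theta_i\le K$ and $\gamma^M\le3$, we get
$$\sum_i\Gamma_i-\sum_i\gamma^i\Xi_i\le3U+C_L\big(\epsilon K+\sqrt{M^3NK\iota}\big).$$
Off the event of Lemma B.1, the left side is at most $C_LMK$, which contributes at most $C_L$ in expectation. Each $\Xi_i$ has mean zero.

By Assumption 3 and Markov's inequality, from any history the probability of another $\lceil2c\epsilon^{-p}\rceil$ exits is at most $1/2$. An episode thus outlasts $M$ phases with probability at most $1/K$, so $\mathbb EU\le1$. The theorem follows from $R(K)\le\mathbb E\sum_i\Gamma_i+L\,\mathbb EU$. $\square$

## Appendix C: Proof of Theorem 4.4

We adapt the standard bandit argument [24, 25] to a moving context. Write $n=d_S$. For a small constant $\eta>0$, let $1/\epsilon=\lceil(K/\eta^5)^{1/(d+2)}\rceil$.

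Partition $[0,1]^n$ and $\mathcal A$ into cubes of side $\epsilon$. There are $A=\epsilon^{-d_A}$ action cubes. For each state cube $B$, with center $x_B$, independently choose a uniformly random action cube, with center $\theta_B$. Set
$$b(x,a)=e_1\Big(\frac\epsilon2-\max\{\|x-x_B\|_\infty,\|a-\theta_B\|_\infty\}\Big)_+\qquad(x\in B),$$
and $b=0$ outside $[0,1]^n$. Let $\sigma=e_1e_1^\top$ and $r(x)=\Phi(e_1^\top x)$, where $\Phi$ is the standard normal distribution function. Assumption 1 holds with $L=1$. Draw the initial states independently and uniformly from $[0,1]^n$.

Let $x_h^0$ be the driftless trajectory with the same start and noise. Then $x_h=x_h^0+U_he_1$, where $U_h\in[0,\epsilon]$ is nondecreasing. The density of $x_h^0$ is at most $1$ everywhere and at least $1/3$ on the unit cube. Call the excess of a return over the driftless return its *gain*.

**An informed policy gains $\Omega(\epsilon)$.** Consider playing $\theta_B$ in cube $B$. By Pinsker's inequality, the resulting path law is within total variation $\epsilon$ of the driftless law. For small $\epsilon$, each step therefore has drift at least $\epsilon/4$ with probability at least $2^{-n}/6$. Since $H\ge2$, this gives $\mathbb EU_{\lfloor H/2\rfloor+1}\ge c_1\epsilon$ for a constant $c_1>0$.

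Choose a constant $z$ with $\Pr(\max_h|e_1^\top x_h^0|>z)\le c_1/2$. The gain is always nonnegative, and its expectation is at least $c_2\epsilon$, where $c_2=c_1\Phi'(z+1)/4$.

**The learner gains less.** Call a step a *hit* if the action lies in the chosen action cube of the current state cube. The learner's total gain is at most $\epsilon$ times the time spent in hits.

Fix $B$. The total time $T_B$ spent there is at most the time the driftless trajectories spend in $B+[-\epsilon,\epsilon]e_1$. The latter is a sum of $K$ independent variables in $[0,1]$, with total mean at most $3K\epsilon^n$. For large $K$ we have $K\epsilon^n\ge1$, so $\mathbb ET_B^2\le12(K\epsilon^n)^2$. With $u=\lceil K\epsilon^n/\eta\rceil$,
$$\mathbb E(T_B-u)_+\le\mathbb ET_B^2/u\le12\eta K\epsilon^n.$$

Now stop the experiment when it has spent time $u$ in $B$. Compare it with the instance that has zero drift in $B$ and is otherwise identical. Each hit in $B$ contributes at most $\tau\epsilon^2/8$ to the relative entropy of this null law with respect to the true law. Averaged over $\theta_B$, the relative entropy is at most $\epsilon^2u/(8A)$. By Pinsker's inequality, the average hit time in $B$ before stopping is at most
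$$u/A+u\epsilon\sqrt{u/A}\le u(1/A+2\eta^2).$$

Summing over $B$, the expected hit time is at most $K(2/(\eta A)+16\eta)$. For small $\eta$ and large $K$, this is at most $c_2K/2$. The average regret is therefore at least $c_2\epsilon K/2$, and some choice of instance and initial states attains it. $\square$

## Appendix D: Proof of Theorem 4.5

Write $n=d_S$. Let $J$ be a large integer, chosen in D.3, and put $\ell=3n^2J$. Let $M=2^m$ be the largest power of two satisfying
$$2(Mm+\ell)\le2^{\lfloor pJ\rfloor}. \tag{7}$$
Define
$$s=2^{-J},\qquad\zeta=\frac{s}{2\lceil(5M)^{1/n}\rceil},\qquad\delta=\frac\zeta{4Mm\ell},\qquad\delta'=4\ell^3\delta.$$
For large $J$, we have $\ell\le M$ and $\delta'\le\zeta$.

### D.1 The decision process

The secrets are $\theta_1,\dots,\theta_M\in\{0,1\}^m$ and $\omega\in\{0,1\}^\ell$. The agent enters $Mm+\ell$ bits and carries a *balance* $j\in\{0,\dots,\ell\}$, initially zero.

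At station $i$, it enters $m$ bits. The *tree node* $(i,u)$ records the prefix $u$ entered so far. If the completed word is $\theta_i$, the balance increases by one. If it is already $\ell$, the agent receives reward $\delta$ instead.

After station $M$, the agent passes $\ell$ *lock nodes*. Entering a bit other than $\omega_t$ at lock node $t$ resets the balance to zero. After the last bit, the agent receives $\delta$ times its balance and moves to a terminal node.

Backward induction gives the optimal values
$$V(i,u,j)=\delta\big(j+M-i+\mathbf 1[u\text{ is a prefix of }\theta_i]\big),\qquad V(\text{lock }t,j)=\delta j. \tag{8}$$
At a tree node, a bit has gap $\delta$ if it leaves the correct prefix, and gap zero otherwise. This gap does not depend on the balance. At a lock node, the gap is at most $\ell\delta$. The optimal initial value is $M\delta$, which is also the largest possible return from the initial state.

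### D.2 Embedding in the cube

**Routes.** A dyadic cube of side $s$ is described by $n$ bits at each level $t=1,\dots,J$. Call the first $\lfloor pt\rfloor-\lfloor p(t-1)\rfloor$ bits at level $t$ *free*. This is possible since $p\le n$.

A *route* consists of all cubes sharing their other bits, in lexicographic order with coarser levels first. There are $2^{nJ-\lfloor pJ\rfloor}$ disjoint routes. Each meets $2^{\lfloor pt\rfloor}$ dyadic cubes of side $2^{-t}$, and meets each of them in one contiguous stretch. The first $M$ cubes of a route hold its $M$ stations. Every route has independent, uniformly random secrets.

**Rooms.** Inside each station cube, take the products of the intervals $[2i\zeta,(2i+1)\zeta]$, measured from its corner. These *rooms* are at mutual distance at least $\zeta$, including across stations. Each station has at least $5M$ of them.

Give every node an *active room* and a *waiting room* in its station. Put the lock and terminal nodes in the last station. This uses at most $2(M-1)+2(\ell+1)\le5M$ rooms per station.

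**Sites.** Each room contains a grid of spacing $\delta'$ with at least $(\zeta/\delta')^n=(Mm/\ell^2)^n$ points. From it, form
$$N_0=\big\lfloor(Mm/\ell^2)^n/(\ell+1)\big\rfloor$$
disjoint groups of $\ell+1$ *sites*, and index each group by $\mathbb Z_{\ell+1}$.

For each room and group, draw an independent uniform shift $\phi\in\mathbb Z_{\ell+1}$. Balance $j$ is represented by the site with index $j+\phi$. The only exception is the first active room of a route, where $\phi=0$. A trajectory keeps its route and group number throughout the episode.

### D.3 Embedding in time

The number of pairs of a route and a group number is
$$K_J=N_0\,2^{nJ-\lfloor pJ\rfloor}=2^{J(n-p+pn)}J^{\pm O(1)}.$$
Choose the smallest sufficiently large $J$ with $K_J\ge K$. For large $K$, minimality gives
$$K=2^{J(n-p+pn)}J^{\pm O(1)}. \tag{9}$$
Assign a different pair to each episode, and start it in the first active room with balance zero.

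Divide the steps into $Mm$ blocks of length $\lfloor H/(2Mm)\rfloor$, followed by $\ell$ blocks of length $\lfloor H/(2\ell)\rfloor$. Remaining steps are spent at the terminal node. Since $H\ge K$ and $n-p+pn>p$, every block has length at least $\ell$ for large $K$.

Each block enters one bit. A block of length $H'$ begins in the current node's active room. At each step there, the current action is *registered* with probability $\ell/H'$, and otherwise the state stays fixed. Upon registration, the corresponding reward is paid and the state moves to the next node's waiting room. It enters that node's active room when the block ends. If the last step passes without a registration, the environment registers an optimal bit itself.

Let $\mathcal S_h$ consist of the sites in the rooms that can be occupied at step $h$. These sets do not depend on the secrets or the shifts.

**Lemma D.1.** Every such MDP satisfies Assumptions 2 and 3 with $L=1$ and $c=2^n$.

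*Proof.* The default bit is optimal, so $V_h^\star$ at a site is the value (8) of its node and balance, or zero at the terminal node. In an active room, the gap rate is $H\ell/H'$ times the gap in D.1. In waiting and terminal rooms it is zero. Neither function otherwise depends on $h$.

Gap rates are at most $4Mm\ell\delta=\zeta$ in tree rooms and at most $4\ell^3\delta=\delta'$ in lock rooms. Values and returns are at most $(M+\ell)\delta\le\zeta$. This proves the Lipschitz conditions for sites in different rooms, and the gap condition for different actions.

Distinct sites in one room are at least $\delta'$ apart. Their values differ by at most $\ell\delta\le\delta'$. For a common action, their gap rates agree in a tree room and differ by at most $\delta'$ in a lock room. This proves Assumption 2.

By (7), a trajectory changes state at most $s^{-p}$ times. This bounds the number of $\rho$-exits when $\rho<s$. For $\rho\ge s$, choose $0\le t\le J$ with $2^{-t}\le\rho<2^{1-t}$. Each exit requires entering a new dyadic cube of side $2^{-t}$. There are therefore at most $2^{pt}\le2^p\rho^{-p}$ exits. $\square$

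### D.4 Regret Analysis

**Lemma D.2.** For every algorithm, with probability at least $1/2$ all rewards in all $K$ episodes are zero.

*Proof.* Each pair of a room and a group is entered at most once during the entire run. The balance does not change while the state remains there. Upon entry after the initial room, the observed index $j+\phi$ is therefore uniform, conditionally on the secrets and the whole past. We may generate these indices directly as independent uniform variables.

Consider a *blank experiment* with the same indices, registration coins and learner randomness. Its rooms follow the registered bits as before. However, all rewards are zero and the default bit is always $0$. Its entire history is independent of the secrets.

The real and blank experiments agree unless one of the following occurs in the blank experiment.

1. A block ends without registration. This has probability at most $e^{-\ell}$ per block.
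2. An episode guesses more than $\ell$ station secrets. The number guessed is $\operatorname{Binomial}(M,1/M)$, so this has probability at most $1/(\ell+1)!\le2^{-\ell}$ per episode.
3. An episode guesses the entire lock. This has probability $2^{-\ell}$ per episode.

The total probability is at most $K(Mm+\ell+2)2^{-\ell}$. By (7) and (9), this is at most $2^{J(n^2+2n)-3n^2J}\le1/2$ for large $J$. $\square$

Every return is at most the optimal value $M\delta$. By Lemma D.2, the regret averaged over secrets and shifts is at least
$$\frac{KM\delta}2=\frac{K\zeta}{8m\ell}\ge K\,2^{-J(1+p/n)}J^{-O(1)}.$$
By (9), this is $\tilde\Omega(K^{1-1/D_-})$, where
$$D_-=\frac{n-p+pn}{1+p/n}=(1+p)n-\frac{p(p+2)n}{n+p}.$$
Some fixed choice of secrets and shifts attains the average. $\square$

## References

1. S. R. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.
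2. Z. Song, W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.
3. C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
4. T. Cao, A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. NeurIPS, 2020.
5. S. R. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.
6. L. C. Baird. Reinforcement learning in continuous time: advantage updating. IEEE ICNN, 1994.
7. C. Tallec, L. Blier, Y. Ollivier. Making deep Q-learning methods robust to time discretization. ICML, 2019.
8. Y. Jia, X. Y. Zhou. q-Learning in continuous time. JMLR, 2023.
9. S. Park, J. Kim, G. Kim. Time discretization-invariant safe action repetition for policy gradient methods. NeurIPS, 2021.
10. O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, M. Valko. Kernel-based reinforcement learning: a finite-time analysis. ICML, 2021.
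11. K. Long, Y. Li, X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
12. D. Maran, A. M. Metelli, M. Papini, M. Restelli. No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792, 2024.
13. Z. Zhang, X. Ji, S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
14. R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
15. W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT, 2019.
16. M. Basei, X. Guo, A. Hu, Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. JMLR, 2022.
17. L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, A. Krause. Efficient exploration in continuous-time model-based reinforcement learning. NeurIPS, 2023.
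18. L. Croissant, M. Abeille, B. Bouchard. Near-continuous time reinforcement learning for continuous state-action spaces. ALT, 2024.
19. R. Zhao et al. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. UAI, 2025.
20. H. Jin, R. Xu, Y. Yang. Adaptive partitioning and learning for stochastic control of diffusion processes. Preprint, 2025.
21. K. Guo, V. Iverson, S. Wijetunga, W. Chang. Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127, 2026.
22. N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
23. F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. IEEE Transactions on Automatic Control, 1997.
24. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
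25. A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.
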